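# A Single Controller for All Rényi Orders in Linearly Solvable Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham and Todorov showed that risk-sensitive control has a linear Bellman equation when control is priced by a Rényi divergence whose order equals the risk parameter $\alpha$. Each $\alpha$ has its own optimal controller. We ask how well one controller can do when $\alpha$ is unknown, and give the exact worst-case answer for $0\le\alpha<1$. For a range $[\alpha_1,\alpha_2]$, put $\rho=(1-\alpha_1)/(1-\alpha_2)$. The best competitive ratio is $(1+\sqrt\rho)/2$ for average cost. For finite-horizon and first-exit problems it is $\sqrt\rho$, with a logarithmic additive term. We also determine all achievable ways of trading the ratio at one order against the ratio at another. For a hard constraint that the passive dynamics satisfy with probability $e^{-R}$, one controller is within $(\log R+O(1))/(1-\alpha)$ of optimal for every $\alpha<1$, and the coefficient of $\log R$ is sharp. In contrast, the Bellman controller for a given order has unbounded ratio at every larger order. Our controllers keep a posterior over Rényi orders, and choose each control so that the posterior average of its escort distributions equals a prescribed transition law.

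## 1 INTRODUCTION

Most nonlinear optimal control problems are intractable. This has drawn attention to classes whose Bellman equation becomes linear after a change of variables, notably linearly solvable MDPs (Todorov, 2009), path-integral control (Kappen, 2005) and its risk-sensitive version (Broek *et al.*, 2010). Dvijotham & Todorov (2011), cited below as DT, placed these in one family, the $\alpha$-risk-sensitive linearly solvable control problems ($\alpha$-**RLCs**). A single number $\alpha$ sets both the attitude to risk and the order of the Rényi divergence that prices control. DT propose it as a dial for making a controller more or less cautious.

A designer seldom knows the right setting, and a controller may be judged by several people who would set it differently. In this paper we ask how close to optimal a single controller can be for many values of $\alpha$ at once. Since $\alpha$ also changes the price of control, the costs of a policy at different orders are not moments of one random variable. This separates the question from the usual sensitivity analysis of risk-sensitive MDPs.

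We work with $\alpha<1$, where the controller has the upper hand in DT's game interpretation. Our main tool makes one policy imitate a prescribed law on trajectories at all these orders simultaneously. The overhead is logarithmic in the likelihood ratio of that law, with no further dependence on the horizon or the number of states. We derive three guarantees from this tool and prove a matching lower bound for each.

Section 2 fixes notation and recalls $\alpha$-**RLCs**. Section 3 constructs the controller (Theorem 1), treats hard constraints (Theorem 2), finds all achievable competitive ratios (Theorems 3 and 4) and discusses earlier work. Section 4 compares these ratios with those of the Bellman controllers. Three lemmas are proved in the appendix.

## 2 BACKGROUND

### 2.1 NOTATION

The state space $\mathcal X$ is finite. We write $\Psi^\alpha_\mu[f]=\alpha^{-1}\log \mathrm E_\mu[e^{\alpha f}]$ and $\Psi^0_\mu[f]=\mathrm E_\mu[f]$. This is nondecreasing in $\alpha$ and is at most the maximum of $f$ on $\operatorname{supp}\mu$. For $\operatorname{supp}u\subseteq\operatorname{supp}p$, the Rényi divergence in DT's normalization is

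$$\mathbb D_\alpha(p\|u)=\frac{\log\sum_{y\in\operatorname{supp}u}p(y)^\alpha u(y)^{1-\alpha}}{\alpha(\alpha-1)}\ \ge 0,\qquad \mathbb D_0(p\|u)=\mathrm{KL}(u\|p).$$

Throughout, $\alpha<1$ and

$$\theta=1-\alpha,\qquad t=1/\theta .$$

For a second order $\alpha'>\alpha$ we write $\theta',t'$ and $\rho=t'/t$. The letter $a$ denotes an order used in designing a controller, and $\theta_a=1-a$.

### 2.2 $\alpha$-RLCs

A problem consists of passive dynamics $\pi_0(y|x)$, a state cost $q\ge0$ and an initial state $x_0$. A *policy* $\pi$ maps each history $(x_0,\dots,x_n)$ to the distribution $u_n$ of the next state, with $\operatorname{supp}u_n\subseteq\operatorname{supp}\pi_0(\cdot|x_n)$. For $0<\alpha<1$, DT also allow mass outside this support. That never helps: discarding the mass and renormalizing leaves the weights $u(y)e^{\alpha\mathbb D_\alpha}$ of the remaining states unchanged.

Let $P$ and $P_\pi$ be the passive and controlled path laws, and let $S_T=\sum_{n<T}q(x_n)$. The cost of the first $T$ steps is

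$$J^T_\alpha(\pi)=\Psi^\alpha_{P_\pi}\Big[S_T+\sum_{n<T}\mathbb D_\alpha\big(\pi_0(\cdot|x_n)\,\|\,u_n\big)\Big].$$

We consider two formulations.

**Total cost (TC).** There is a cost-free absorbing state, which the passive dynamics reach almost surely from every state, and $J_\alpha=\lim_TJ_\alpha^T$. This is the first-exit problem. It includes finite-horizon problems, by adding time to the state.

**Average cost (AC).** The chain $\pi_0$ is irreducible, and $J_\alpha=\limsup_TJ^T_\alpha/T$.

We use the following facts from DT (Theorems 1, 2 and 4). Their dynamic programming argument also covers history-dependent policies. The optimal cost is

$$V_\alpha=\Psi_P^{\alpha-1}[S_\infty]\quad\text{(TC)},\qquad V_\alpha=\lim_T\tfrac1T\Psi_P^{\alpha-1}[S_T]\quad\text{(AC)}.$$

The linear Bellman equation at order $a$ has a positive solution $z_a$. In TC, $z_a(x)=\mathrm E_P[e^{-\theta_aS_\infty}\mid x_0=x]\le1$. In AC, $z_a$ is the Perron vector of $\operatorname{diag}(e^{-\theta_aq})\pi_0$, with Perron root $e^{-\theta_aV_a}$. It defines two chains,

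$$\pi_a^*(y|x)\propto\pi_0(y|x)\,z_a(y)^{1/\theta_a},\qquad W_a(y|x)\propto\pi_0(y|x)\,z_a(y).$$

The first is optimal at order $a$, and we call it the *Bellman controller*. The second is the opponent's optimal chain in DT's game. By telescoping, the density $M_T$ of $W_a$ with respect to $P$ over $T$ steps is

$$M_T=e^{-\theta_aS_T}\frac{z_a(x_T)}{z_a(x_0)}\quad\text{(TC)},\qquad M_T=e^{\theta_a(TV_a-S_T)}\frac{z_a(x_T)}{z_a(x_0)}\quad\text{(AC)}.\tag{1}$$

Finally, in both formulations,

$$V_\alpha\le V_{\alpha'}\le\rho V_\alpha\qquad(\alpha<\alpha'<1).\tag{2}$$

The first inequality is monotonicity of $\Psi$. The second holds because $-\log\mathrm E\,e^{-\theta S}$ is nondecreasing in $\theta$ when $S\ge0$.

### 2.3 ESCORT DYNAMICS

For a passive distribution $p$, a control $u$ and $\theta>0$, the *escort* of $u$ is the distribution

$$u^{[\theta]}(y)\propto p(y)^{1-\theta}u(y)^\theta\qquad(y\in\operatorname{supp}u).$$

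Given a policy, let $P^\theta$ be the path law with transitions $u_n^{[\theta]}$. All these laws have the same possible finite paths as $P^1=P_\pi$. On such a path put

$$f_T(\theta)=\log\frac{P^\theta(x_0,\dots,x_T)}{P(x_0,\dots,x_T)}.$$

Lemma 1 shows that, for every policy,

$$J_\alpha^T(\pi)=\Psi^\alpha_{P^\theta}\big[S_T+f_T(\theta)/\theta\big],\tag{3}$$

and that $f_T(\theta)/\theta$ is nonincreasing in $\theta$ on each path.

## 3 CONTROL WITH AN UNKNOWN ORDER

By (3), a policy is judged at order $\alpha$ through its $\theta$-escort alone. For example, the $\theta_a$-escort of $\pi_a^*$ is $W_a$. We would like all the escorts to equal one target law. This is impossible in general, but their average can be made to equal it exactly.

**Definition 1.** Let $W$ be a path law, not necessarily Markov, whose transitions $w_n$ are supported within those of $\pi_0$. Let $\lambda(d\theta)=(1+\theta)^{-2}d\theta$, a probability measure on $(0,\infty)$. At time $n$, the *mixture controller* $\pi^W$ forms the probability measure

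$$\mu_n(d\theta)\propto e^{f_n(\theta)}\lambda(d\theta)$$

and applies the control $u_n$ that satisfies

$$\int u_n^{[\theta]}\,\mu_n(d\theta)=w_n.\tag{4}$$

Here $f_0=0$, and $f_n$ depends only on the history and earlier controls. By Lemma 2, equation (4) has a unique solution, which has the same support as $w_n$. Hence $\pi^W$ and $W$ have the same possible finite paths.

**Theorem 1.** *Let $M_T$ be the density of $W$ with respect to $P$ over $T$ steps, and let $R\ge0$. On every possible path of $\pi^W$ with $M_T\le e^R$, and for every $\theta>0$,*

$$f_T(\theta)\le\log M_T+\varepsilon(\theta,R),$$

*where $\varepsilon(\theta,R)=\kappa+\log(1+2R+2\kappa)$ and $\kappa=\log\frac{(1+\theta)^2}{\theta}$.*

*Proof.* By (4), step $n$ multiplies $\int e^{f_n}d\lambda$ by $w_n(x_{n+1})/\pi_0(x_{n+1}|x_n)$. Therefore

$$\int e^{f_T}\,d\lambda=M_T .$$

Fix $\theta$ and write $f=f_T(\theta)$. By the monotonicity in Lemma 1, $f_T(s\theta)\ge sf$ for $0<s\le1$. Restricting the integral to $(0,\theta]$ gives

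$$M_T\ge e^{-\kappa}I,\qquad I=\int_0^1e^{sf}\,ds .$$

Jensen's inequality gives $I\ge e^{f/2}$, so $f\le2R+2\kappa$.

We also have $I\ge e^f/(1+\max(f,0))$. This is clear for $f\le0$, and for $f>0$ it rearranges to $e^f\ge1+f$. Hence $f\le\log M_T+\kappa+\log(1+2R+2\kappa)$. □

### 3.1 BAYESIAN INTERPRETATION

A control $u$ is greedy for the cost-to-go $v=-\log(u/p)$. Given that cost-to-go, DT's opponent at order $\alpha$ replies with the distribution proportional to $ue^{\alpha v}$, which is $u^{[\theta]}$. So $\mu_n$ is a posterior over which opponent is moving the state. Equation (4) chooses the control so that the predicted next state has the target law. The guarantee holds path by path and does not assume that the prior is correct.

With target $W_a$, the controller needs one solution of the linear Bellman equation. Each step then requires a smooth convex minimization with one variable per successor state (Lemma 2).

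### 3.2 HARD CONSTRAINTS

A *constraint task* has $q=0$, a horizon $T$ and a set $E$ of allowed paths, with $P(E)=e^{-R}>0$. Avoiding obstacles and reaching a goal by a deadline are examples. A policy is *feasible* if $P_\pi(E)=1$, and its cost is $J_\alpha=J_\alpha^T$.

Let $W=P(\cdot\,|E)$. For a feasible policy, (3) becomes

$$\theta J_\alpha=R+\Psi^{t-1}_{P^\theta}\big[\log(P^\theta/W)\big].\tag{5}$$

The last term is at least $\Psi^{-1}_{P^\theta}[\log(P^\theta/W)]\ge0$. It vanishes for $u_n\propto\pi_0\cdot(w_n/\pi_0)^t$. So the optimal cost at a known order is $R/\theta$.

**Theorem 2.** *(a) In every constraint task, $\pi^W$ is feasible, and*

$$\theta J_\alpha(\pi^W)\le R+\varepsilon(\theta,R)\qquad\text{for all }\alpha<1 .$$

*As $R\to\infty$, $\varepsilon(\theta,R)=\log R+O(1)$, uniformly on compact sets of orders.*

*Now fix $0\le\alpha_1<\alpha_2<1$.*

*(b) There are four-state tasks with $R\to\infty$ in which every feasible policy has, for some $\alpha\in[\alpha_1,\alpha_2]$,*

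$$\theta J_\alpha\ge R+\log R-O(\log\log R).$$

*(c) There are $\delta>0$ and four-state tasks with $R\to\infty$ in which every feasible policy that depends only on time and the current state has $\theta J_\alpha\ge(1+\delta)R$ at $\alpha_1$ or at $\alpha_2$.*

*Proof.* (a) On $E$ we have $M_T=e^R$. Apply Theorem 1 and (3).

For (b) and (c), put $\rho=(1-\alpha_1)/(1-\alpha_2)$ and take the following passive chain, started at *hub*:

- From *hub* it moves to *left* with probability $1/(1+e^\Delta)$, and otherwise to *right*.
- From *left* it returns to *hub*.
- From *right* it returns to *hub* with probability $e^{-\Delta}$, and otherwise enters the absorbing state *dead*.

The task is to avoid *dead* for $2k$ steps. The two round trips are equally likely, so $W$ is uniform on $2^k$ paths and $R=k\log\frac{1+e^\Delta}2$.

A feasible policy has a choice only at the hub. There its log-odds for *left* are $\varphi-\Delta$, for some $\varphi\in[-\infty,\infty]$ depending on the history. The escort then has log-odds $\theta\varphi-\Delta$. For $\alpha\ge0$, (5) gives

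$$\theta J_\alpha-R\ge\mathrm{KL}(P^\theta\|W)=k\log2-H(P^\theta),\tag{6}$$

where $H$ is Shannon entropy.

(b) Let $\Delta=k^22^k$. There are fewer than $2^k$ histories at which a choice is made. For each, the set of $\log\theta$ with $|\theta\varphi-\Delta|\le k$ has length at most $\log\frac{\Delta+k}{\Delta-k}\le3k/\Delta$. The union of these sets has length at most $3/k$, which is less than $\log\rho$ for large $k$.

So some $\theta\in[1-\alpha_2,1-\alpha_1]$ avoids them all. Under that $P^\theta$, the less likely branch always has probability at most $e^{-k}$. Hence $H(P^\theta)=O(k^2e^{-k})$. Since $2^k\le R\le k^32^k$ for large $k$, we have $k\log2\ge\log R-O(\log\log R)$, and (6) gives the claim.

(c) Let $\Delta=1$, so that $R\le k$. The policy is now a sequence $\varphi_1,\dots,\varphi_k$. The right side of (6) equals $\sum_jg(\theta\varphi_j-1)$, where $g(s)$ is the KL divergence of a coin with log-odds $s$ from a fair coin. The function $g$ is even and increases with $|s|$.

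Put $\eta=(\rho-1)/(\rho+1)$. The numbers $(1-\alpha_1)\varphi_j$ and $(1-\alpha_2)\varphi_j$ cannot both lie in $(1-\eta,1+\eta)$. So at one of the two orders, at least $k/2$ terms are at least $g(\eta)$. Take $\delta=g(\eta)/2$. □

Memory therefore reduces the loss from linear to logarithmic in the optimal cost.

### 3.3 OPTIMAL COMPETITIVE RATIOS

With general state costs, different orders can prefer different routes, and a multiplicative loss becomes unavoidable.

**Definition 2.** Let $\mathcal A\subseteq[0,1)$ be nonempty. A function $C:\mathcal A\to[1,\infty)$ is *achievable in AC* if every AC problem has a policy with $J_\alpha\le C(\alpha)V_\alpha$ for all $\alpha\in\mathcal A$. It is *achievable in TC* if every TC problem has a policy with $J_\alpha\le C(\alpha)V_\alpha+b_\alpha(V_\alpha)$ for all $\alpha\in\mathcal A$. Here the functions $b_\alpha$ do not depend on the problem, and $b_\alpha(v)=o(v)$ as $v\to\infty$.

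For a pair $\alpha<\alpha'$ we abbreviate $C=C(\alpha)$ and $C'=C(\alpha')$.

#### 3.3.1 Total Cost

**Theorem 3.** *A function $C$ is achievable in TC if and only if*

$$CC'\ge\rho\qquad\text{for all }\alpha<\alpha'\text{ in }\mathcal A.\tag{7}$$

*More precisely, for every $a<1$ the mixture controller with target $W_a$ terminates almost surely and satisfies*

$$J_\alpha\le\max\Big\{\frac\theta{\theta_a},\frac{\theta_a}\theta\Big\}V_\alpha+K\log(2+V_\alpha)\qquad\text{for all }\alpha<1,\tag{8}$$

*where $K$ depends only on $a$ and $\alpha$. Condition (7) is already necessary for problems with a horizon of three steps.*

*Proof.* *Upper bound.* Put $R=\theta_aV_a$. By (1), $\log M_T\le\theta_a(V_a-S_T)\le R$. For $\theta\le\theta_a$, Theorem 1 gives, on every possible path,

$$S_T+\frac{f_T(\theta)}\theta\le\frac{\theta_a}\theta V_a+\Big(1-\frac{\theta_a}\theta\Big)S_T+\frac{\varepsilon(\theta,R)}\theta\le\frac{\theta_a}\theta V_a+\frac{\varepsilon(\theta,R)}\theta .$$

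In this case $V_a\le V_\alpha$ by (2).

For $\theta\ge\theta_a$, the monotonicity in Lemma 1 gives

$$S_T+\frac{f_T(\theta)}\theta\le S_T+\frac{f_T(\theta_a)}{\theta_a}\le V_a+\frac{\varepsilon(\theta_a,R)}{\theta_a}.$$

In this case $V_a\le(\theta/\theta_a)V_\alpha$ by (2).

In both cases $R\le\max(\theta,\theta_a)V_\alpha$. Applying (3) and letting $T\to\infty$ proves (8). Theorem 1 at $\theta=1$ shows that $P_\pi\le e^{R+\varepsilon(1,R)}P$ over every horizon, so the controller terminates almost surely.

Condition (7) says that the compact intervals $[\theta/C(\alpha),\,\theta C(\alpha)]$, $\alpha\in\mathcal A$, intersect pairwise. They then have a common point. Taking that point as $\theta_a$ in (8) shows that $C$ is achievable.

*Lower bound.* Suppose $CC'<\rho$ for some pair, and choose $\tau$ with $Ct<\tau<t'/C'$. For large $r$, take the following problem:

- The start has cost $0$ and moves to *safe* or *risky* with probability $\frac12$ each.
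- *Safe* has cost $\tau r$ and then terminates.
- *Risky* has cost $0$. It terminates with probability $e^{-r}$, and otherwise moves to *fail*.
- *Fail* has cost $t'r$ and then terminates.

The formula for the optimal cost gives

$$t(r-\log2)\le V_\alpha\le t(r+\log2),\qquad V_\alpha\le V_{\alpha'}\le\tau r+t'\log2 .$$

It also shows that the optimal cost from *risky* at order $\alpha'$ is at least $t'(r-\log2)$.

Let $y$ be the probability with which a policy enters *risky*. If $y\le1/r$, then $J_\alpha\ge\mathrm E_{P_\pi}[S_\infty]\ge(1-1/r)\tau r$, because $\alpha\ge0$. If $y>1/r$, keeping only the paths through *risky* gives

$$J_{\alpha'}\ge t'(r-\log2)-\frac{\log r}{\alpha'}.$$

Letting $r\to\infty$, achievability would force $\tau\le Ct$ or $t'\le C'\tau$. Both are false. □

#### 3.3.2 Average Cost

In a recurrent problem the controller can divide its time between routes, and the ratios improve.

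**Theorem 4.** *A function $C$ is achievable in AC if and only if*

$$\sqrt{CC'}+\sqrt{(C-1)(C'-1)}\ge\sqrt\rho\qquad\text{for all }\alpha<\alpha'\text{ in }\mathcal A.\tag{9}$$

*Proof.* By Lemma 3, the inequality in (9) is equivalent to

$$(t'-\tau)\,Ct+(\tau-t)\,C'\tau\ge(t'-t)\,\tau\qquad\text{for all }\tau\in(t,t').\tag{10}$$

*Upper bound.* For $a\in[0,1]$, with $W_1=\pi_0$, let $s_a$ and $r_a$ be the stationary means of $q(x)$ and $\log\frac{W_a(y|x)}{\pi_0(y|x)}$ under the irreducible chain $W_a$. Both are nonnegative, and by Perron–Frobenius theory both are continuous in $a$. Define

$$L_a(\alpha)=s_a+t\,r_a .$$

For $a<1$, equation (1) gives $r_a=\theta_a(V_a-s_a)$, that is, $L_a(a)=V_a$.

We first construct, for each $a$, one policy with $J_\alpha\le L_a(\alpha)$ for all $\alpha<1$. By the ergodic theorem there are $\eta_j\ge0$ tending to $0$ such that the event

$$G_j=\{S_j\le j(s_a+\eta_j),\ \ \log M_j\le j(r_a+\eta_j)\}$$

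has $W_a$-probability at least $\frac12$ from every initial state. Divide time into blocks of lengths $1,2,3,\dots$. In block $j$, run a fresh mixture controller with target $W_a(\cdot\,|G_j)$, started at the current state.

This target has density at most $2e^{j(r_a+\eta_j)}$. By Theorem 1 and (3), the cost of block $j$ at order $\alpha$, conditional on any past, is at most $jL_a(\alpha)+o(j)$. These bounds add over blocks by iterated conditioning. Costs are nonnegative, so a horizon $T$ inside a block may be extended to the end of that block, which adds $O(\sqrt T)$ steps. Thus $J_\alpha\le L_a(\alpha)$.

It remains to choose $a$. Let $U_-$ be the set of $a\in[0,1]$ such that $L_a(\alpha)>C(\alpha)V_\alpha$ for some $\alpha\in\mathcal A$ with $\alpha<a$. Define $U_+$ in the same way with $\alpha>a$. Both sets are open in $[0,1]$, and $0\notin U_-$, $1\notin U_+$.

The two sets are disjoint. Otherwise some $a$ has witnesses $\alpha<a<\alpha'$. Put $\tau=1/\theta_a$. Since $L_a$ is affine in $t$,

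$$\begin{aligned}(t'-t)V_a&=(t'-\tau)L_a(\alpha)+(\tau-t)L_a(\alpha')\\&>(t'-\tau)CV_\alpha+(\tau-t)C'V_{\alpha'}\\&\ge\big[(t'-\tau)Ct/\tau+(\tau-t)C'\big]V_a\ \ge\ (t'-t)V_a ,\end{aligned}$$

where the last line uses (2) and then (10). This is a contradiction.

As $[0,1]$ is connected, some $a$ lies in neither set. For that $a$ we have $L_a(\alpha)\le C(\alpha)V_\alpha$ on all of $\mathcal A$, since the case $\alpha=a$ is automatic.

*Lower bound.* Fix $\alpha<\alpha'$ in $\mathcal A$, $\tau\in(t,t')$ and $\eta>0$. Take three states:

- *Safe* has cost $\tau$. It stays put with probability $e^{-\eta}$, and otherwise moves to *fail*.
- *Risky* has cost $0$. It stays put with probability $e^{-1}$, and otherwise moves to *fail*.
- *Fail* has cost $K$ and moves to each of the other two states with probability $\frac12$.

The Perron root is at least every diagonal entry, so $V_\alpha\le t$ and $V_{\alpha'}\le\tau+t'\eta$.

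Let $d_\alpha(y)$ be the Rényi cost of leaving *risky* with probability $y$. It is nonnegative and continuous on $[0,1]$, and $d_\alpha(0)=t$. So we can choose $K\ge2\tau$ large enough that, for all $y$,

$$d_\alpha(y)+Ky/2\ge t-\eta,\qquad d_{\alpha'}(y)+Ky/2\ge t'-\eta .$$

Both orders are nonnegative, so at each of them $J^T$ is at least the expected accumulated cost. Charge half the cost of each visit to *fail* to the preceding step. In expectation, a step at *risky* then costs at least $t-\eta$ at order $\alpha$ and at least $t'-\eta$ at order $\alpha'$. Every other step costs at least $\tau$. The last step is overcharged by at most $K/2$.

Given any policy, let $\phi$ be a limit point of the expected fraction of the first $T$ steps spent at *risky*. Then

$$J_\alpha\ge\phi t+(1-\phi)\tau-\eta,\qquad J_{\alpha'}\ge\phi t'+(1-\phi)\tau-\eta .$$

Multiply these by $t'-\tau$ and $\tau-t$ respectively, and add. The fraction $\phi$ cancels, so achievability implies

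$$(t'-t)(\tau-\eta)\le(t'-\tau)Ct+(\tau-t)C'(\tau+t'\eta).$$

Letting $\eta\to0$ gives (10). □

Taking $C$ constant in Theorems 3 and 4 gives the following.

**Corollary.** *Let $0\le\alpha_1<\alpha_2<1$ and $\rho=(1-\alpha_1)/(1-\alpha_2)$. The least constant ratio achievable on $[\alpha_1,\alpha_2]$ is $\sqrt\rho$ in TC and $(1+\sqrt\rho)/2$ in AC.*

### 3.4 CONNECTIONS TO PREVIOUS WORK

#### 3.4.1 Rényi Divergences in Control

The model and its solution at a known order are due to DT. Atar *et al.* (2015) use Rényi divergences to bound risk-sensitive costs under a change of model. Ito & Kashima (2024) and Kataoka *et al.* (2026) relate risk-sensitive control to Rényi minimization, with the order determined by a given risk parameter. We know of no earlier competitive guarantee for one controller across orders. The factorization behind Lemma 1 is the discrete-time form of the one associated with the Hellinger process (Jacod & Shiryaev, 2003, Chapter IV).

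#### 3.4.2 Dependence on the Risk Parameter

Bäuerle *et al.* (2024) describe the sets of risk parameters on which a stationary policy of a finite-action MDP stays optimal. Their stability results concern a fixed problem, whereas our bounds are uniform over problems. Merhav (2011) gives conditions under which one strategy is asymptotically optimal for all exponential moments of a loss on a memoryless source. That is the closest earlier question we know. In both works the loss itself does not depend on the parameter. Theorems 3 and 4 show that simultaneous optimality fails in general for $\alpha$-**RLCs**, and by exactly how much.

#### 3.4.3 Mixtures and Forecasting

Logarithmic regret from a mixture is a standard idea in universal coding and portfolio selection (Rissanen, 1984; Cover, 1991). There the family is given and the mixture is computed from it. Here the mixture is prescribed and the controller builds the family. In this it resembles defensive forecasting (Vovk *et al.*, 2005), where a forecast is chosen to keep a test martingale from growing. Lemma 2 is a variant, with a random scale, of the market-share inversion of Berry (1994). The sharp coefficient of the logarithm in Theorem 2 is $1$, in contrast with the $\frac12$ familiar from regular one-parameter families.

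## 4 COMPARISON WITH BELLMAN CONTROLLERS

The obvious alternative is to guess an order $a$ and use $\pi_a^*$. Guessing too high costs a finite factor. Guessing too low, by any amount, can cost an arbitrarily large one.

**Theorem 5.** *For $a,\alpha\in[0,1)$, the supremum of $J_\alpha(\pi^*_a)/V_\alpha$ over AC problems with $q\not\equiv0$ is $\theta/\theta_a$ if $\alpha\le a$. It is infinite if $\alpha>a$, already over problems with two states.*

*Proof.* Let $\alpha\le a$. The $\theta_a$-escort of $\pi_a^*$ is $W_a$, so Lemma 1 and (1) give

$$S_T+f_T(\theta)/\theta\le S_T+f_T(\theta_a)/\theta_a=TV_a+O(1).$$

Hence $J_\alpha\le V_a\le(\theta/\theta_a)V_\alpha$. Since $\pi_a^*$ has ratio $1$ at $a$, Theorem 4 with $C'=1$ rules out any smaller factor.

Now let $\alpha>a$. Take $\mathcal X=\{0,1\}$ and $q(x)=x$, with passive dynamics that switch state with probability $\epsilon$. Then $V_\alpha\le-t\log(1-\epsilon)$, which tends to $0$ with $\epsilon$.

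Normalize $z_a(0)=1$. The Perron root is at most $1$, so $z_a(1)\ge e^{-\theta_a}\epsilon$. The probability $y$ that the $\theta$-escort of $\pi_a^*$ stays in state $1$ satisfies

$$\frac y{1-y}=\frac{1-\epsilon}{\epsilon}\,z_a(1)^{\theta/\theta_a}\longrightarrow\infty\qquad(\epsilon\to0),$$

because $\theta<\theta_a$. In (3), keep only the path that goes to state $1$ and stays there. This gives

$$J_\alpha(\pi_a^*)\ge1+\frac{\log y}\alpha+\frac1\theta\log\frac y{1-\epsilon}\longrightarrow1 .\qquad\square$$

The table lists the resulting worst-case ratios over a range $[\alpha_1,\alpha_2]$.

| Controller | Ratio | On $[0,0.75]$ | On $[0,0.99]$ |
|---|---|---|---|
| $\pi_a^*$ for a fixed $a\in[0,\alpha_2)$, AC | $\infty$ | $\infty$ | $\infty$ |
| $\pi_{\alpha_2}^*$, AC | $\rho$ | $4$ | $100$ |
| Best possible, TC | $\sqrt\rho$ | $2$ | $10$ |
| Best possible, AC | $(1+\sqrt\rho)/2$ | $1.5$ | $5.5$ |

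The fragility of $\pi_a^*$ can be removed without giving up anything at order $a$. The function $C(\alpha)=\max\{\theta/\theta_a,\theta_a/\theta\}$ satisfies (7), and hence (9). So every AC problem has a policy that is exactly optimal at $a$ and within this finite factor at every other order in $[0,1)$.

## 5 CONCLUSIONS

We have found the worst-case price of not knowing the order of an $\alpha$-**RLC** in the range $0\le\alpha<1$. It is a logarithmic additive term for hard constraints, a factor $\sqrt\rho$ for total cost, and a factor $(1+\sqrt\rho)/2$ for average cost. One construction, which matches a mixture of escorts to a target law, attains all three.

Theorem 2(a) and the bound (8) also hold at risk-seeking orders, but we do not claim that they are sharp there. We have not treated ranges inside $[1,\infty)$, where $\theta\le0$ and an upper bound on the escort density no longer bounds the cost.

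## 6 Appendix

**Lemma 1.** *Every policy satisfies (3) for all $\alpha<1$. On every possible path, $f_T(\theta)/\theta$ is nonincreasing in $\theta>0$.*

*Proof.* Write $p_n=\pi_0(\cdot|x_n)$. The normalizer of $u_n^{[\theta]}$ is

$$Z_n=\mathrm E_{p_n}\big[(u_n/p_n)^\theta\big]=\exp\big(-\alpha\theta\,\mathbb D_\alpha(p_n\|u_n)\big).$$

Therefore

$$\frac{f_T(\theta)}\theta=f_T(1)-\sum_{n<T}\log Z_n^{1/\theta}=f_T(1)+\alpha\sum_{n<T}\mathbb D_\alpha(p_n\|u_n).$$

Each $Z_n^{1/\theta}$ is a power mean, and so is nondecreasing in $\theta$. This proves the monotonicity.

For $\alpha\ne0$, change measure using $dP_\pi/dP^\theta=e^{f_T(1)-f_T(\theta)}$ to obtain

$$e^{\alpha J^T_\alpha}=\mathrm E_{P^\theta}\exp\big(\alpha S_T+f_T(\theta)/\theta-f_T(\theta)\big).$$

Since $1/\theta-1=\alpha/\theta$, this is (3). For $\alpha=0$, (3) is the chain rule for KL divergence. □

**Lemma 2.** *Let $p,w$ be distributions on $\mathcal X$ with $\operatorname{supp}w\subseteq\operatorname{supp}p$, and let $\mu$ be a probability measure on $(0,\infty)$. There is a unique control $u$ with $\int u^{[\theta]}\mu(d\theta)=w$, and it has the same support as $w$.*

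*Proof.* Any solution has support $Y=\operatorname{supp}w$. So it has the form $u\propto pe^\ell$ on $Y$ for some $\ell\in\mathbf R^Y$, and then $u^{[\theta]}\propto pe^{\theta\ell}$. Let $\tilde p=p(\cdot\,|Y)$ and

$$F(\ell)=\int\Psi^\theta_{\tilde p}[\ell]\,\mu(d\theta)-\mathrm E_w[\ell].$$

The function $F$ is finite, unchanged by adding a constant to $\ell$, and strictly convex modulo constants. The gradient of the integrand is $u^{[\theta]}$, which is bounded, so

$$\nabla F=\int u^{[\theta]}\,d\mu-w .$$

It remains to show that $F$ attains its minimum. Normalize $\max\ell=0$, and put $m=-\min\ell$ and $c=-\log\min_Y\tilde p$. Then $\Psi^\theta_{\tilde p}[\ell]\ge-\min(m,c/\theta)$, so

$$F(\ell)\ge m\Big(\min_Yw-\int\min\Big(1,\frac c{m\theta}\Big)\,\mu(d\theta)\Big).$$

By dominated convergence the integral tends to $0$ as $m\to\infty$. Thus $F$ is coercive modulo constants. □

**Lemma 3.** *For $C,C'\ge1$ and $0<t<t'$, the inequality in (9) is equivalent to (10).*

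*Proof.* Put $e=C-1$ and $e'=C'-1$. The inequality in (10) rearranges to

$$et(t'-\tau)+e'\tau(\tau-t)\ge(t'-\tau)(\tau-t),$$

and then to

$$\frac{et}{\tau-t}+\frac{e't'}{t'-\tau}\ge1+e'.$$

By Cauchy–Schwarz, the infimum of the left side over $\tau\in(t,t')$ is $(\sqrt{et}+\sqrt{e't'})^2/(t'-t)$. So (10) is equivalent to

$$\big(\sqrt e+\sqrt{e'\rho}\big)^2\ge(1+e')(\rho-1).$$

Expanding gives $CC'\ge(\sqrt\rho-\sqrt{ee'})^2$. Since $\sqrt{CC'}\ge\sqrt{ee'}$, this holds exactly when $\sqrt{CC'}+\sqrt{ee'}\ge\sqrt\rho$. □
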